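# On a Short Proof of the Representation Theorem for Consumption Shortfall Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Long and Sim (2015) characterize their Consumption Shortfall Risk (CSR) criterion by a representation in terms of a convex risk measure. We give a short proof of this theorem that needs no auxiliary lemma and no distinction between finite and infinite risk. It applies to any linear space of random variables containing the constants. The risk measure is finite at bounded positions but may be infinite at unbounded ones. We also reprove the two policy results announced in their abstract. With unrestricted financing at a common interest rate, meeting every target except the last exactly is at least as good as any other financing policy. For convex problems with bounded consumption excesses, every optimal policy of their $\epsilon$-closed utility based model maximizes an additive expected utility. Our proof of the latter result uses no Lagrangian duality and no constraint qualification.

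**Keywords:** targets, riskiness index, convex risk measures, acceptance sets

# 1 Introduction

A firm with uncertain income must still pay wages and dividends on schedule. It can borrow or save to move money between periods, so its operating and financing plans are best judged together by the consumption they support (Smith, 1998). When managers are held to a target in each period, a criterion is needed for the risk of falling short.

Several such criteria exist for a single period. They include the satisficing measures of Brown and Sim (2009) and the underperformance index of Hall et al. (2015), which extends the riskiness index of Aumann and Serrano (2008). Chen, Long and Sim (2015), henceforth CLS, introduce the CSR criterion for several periods. Their Theorem 1 shows that its eight axioms are equivalent to a formula involving one convex risk measure. We take this as their main theorem, since it identifies the class of criteria that the rest of their paper optimizes.

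The only earlier proof of this theorem known to us is that of CLS. It checks the axioms one by one on the multiperiod formula. Its longest part, on right continuity, treats finite and infinite risk separately and relies on a further lemma. Our proof first reduces to one period and then works with a single convex set. The criterion is the smallest factor by which a position must be divided to enter this set, and the risk measure is the smallest amount of cash that must be added. Right continuity then takes one passage to the limit, and the converse follows from one equivalence.

The tools are classical. Acceptance sets go back to Artzner et al. (1999) and Föllmer and Schied (2002). Hamel (2018, Proposition 3) states their correspondence with risk measures under the closedness condition that arises here, and Drapeau and Kupper (2013) treat general families of such sets. The scaling construction is Minkowski's gauge. Moresco et al. (2021) apply it to deviation measures and draw the same contrast between scaling and adding cash. Our contribution is the short route to the theorem of CLS, and we prove every fact about these objects that we use.

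We also shorten the proof that optimal policies in convex problems maximize an additive expected utility (CLS, Theorem 4). CLS use perspective functions, strict feasibility, strong duality and complementary slackness. We freeze the scale parameters at their optimal values, after which the separation argument of Fan et al. (1957) suffices.

Section 2 sets out the model and proves the representation theorem. Section 3 treats optimal policies. Section 4 compares the proofs and discusses their scope, and Section 5 concludes.

**Notations:** Vectors are in boldface and random variables carry a tilde. We write $\mathcal T=\{1,\dots,T\}$, $\mathbf e_t$ for the $t$th unit vector, and $\mathbf 1$ for the vector of ones. Inequalities between random variables hold almost surely. As in CLS, $\tilde v<0$ means that $\tilde v\le-c$ for some constant $c>0$. We set $\inf\emptyset=\infty$. Results of CLS are numbered as in their manuscript of March 29, 2015.

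# 2 Consumption profiles and their evaluation

In each period $t\in\mathcal T$, an operational policy $\boldsymbol\Pi$ determines a cash flow $\tilde r_t$ and a target $\tilde\tau_t$. Neither depends on financing. For $t<T$, having observed both, the firm follows a financing policy $\boldsymbol\Phi$ and draws an amount $\tilde b_t$ from its wealth. Starting from a given $w_1$, wealth and consumption satisfy

$$
\tilde w_{t+1}=m_t(\tilde w_t)-\tilde b_t,\qquad \tilde c_t=\tilde r_t+\tilde b_t\quad(t<T),\qquad \tilde c_T=\tilde r_T+m_T(\tilde w_T),
$$

where $m_t$ adds the interest earned or owed. Let $\mathcal P_H$ be the set of admissible history dependent policies $\boldsymbol\Psi=(\boldsymbol\Pi,\boldsymbol\Phi)$. With discount rate $\beta$, the consumption excess in period $t$ is

$$
\tilde v_t(\boldsymbol\Psi)=\frac{\tilde c_t-\tilde\tau_t}{(1+\beta)^t}.
$$

All these random variables belong to a linear space $\mathcal V$ that contains the constants.

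## The CSR criterion and its representation

**Definition 1** *A CSR criterion is a function $\psi:\mathcal V^T\to[0,\infty]$ with the following properties.*

- (P1) *If $\tilde{\mathbf v}\ge\tilde{\mathbf v}^o$, then $\psi(\tilde{\mathbf v})\le\psi(\tilde{\mathbf v}^o)$.*
- (P2) *If $\tilde{\mathbf v}\ge\mathbf 0$, then $\psi(\tilde{\mathbf v})=0$. Replacing a nonnegative coordinate by $0$ never changes $\psi$.*
- (P3) *If some $\tilde v_t<0$, then $\psi(\tilde{\mathbf v})=\infty$.*
- (P4) *$\psi(\tilde{\mathbf v})=\sum_t\psi(\tilde v_t\mathbf e_t)$.*
- (P5) *Permuting the coordinates does not change $\psi$.*
- (P6) *$\psi(\tilde{\mathbf v}+\tilde{\mathbf v}^o)\le\psi(\tilde{\mathbf v})+\psi(\tilde{\mathbf v}^o)$.*
- (P7) *$\psi(\lambda\tilde{\mathbf v})=\lambda\psi(\tilde{\mathbf v})$ for $\lambda>0$.*
- (P8) *$\lim_{a\downarrow0}\psi(\tilde{\mathbf v}+a\mathbf 1)=\psi(\tilde{\mathbf v})$.*

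**Definition 2** *A convex risk measure is a nonincreasing function $\mu:\mathcal V\to[-\infty,\infty]$ with convex epigraph, such that $\mu(0)=0$ and $\mu(\tilde v+a)=\mu(\tilde v)-a$ for all $a\in\mathbb R$.*

For real-valued $\mu$ this is the definition of CLS. If $|\tilde v|\le c$, then monotonicity gives $|\mu(\tilde v)|\le c$, so the two definitions agree on spaces of bounded random variables. Section 4 shows that infinite values cannot always be avoided on larger spaces.

**Theorem 1** *A function $\psi:\mathcal V^T\to[0,\infty]$ is a CSR criterion if and only if, for some convex risk measure $\mu$,*

$$
\psi(\tilde{\mathbf v})=\inf\Big\{\sum_{t\in\mathcal T}\alpha_t:\ \alpha_t>0,\ \mu(\tilde v_t/\alpha_t)\le0\ \text{ for all }t\in\mathcal T\Big\}.\tag{1}
$$

*In that case one may take*

$$
\mu(\tilde v)=\inf\{a\in\mathbb R:\ \psi((\tilde v+a)\mathbf e_1)\le1\},\tag{2}
$$

*where the infimum is attained whenever it is finite. Any real-valued convex risk measure satisfying (1) is given by (2).*

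**Proof :** *One period is enough.* For a CSR criterion, (P4) and (P5) give

$$
\psi(\tilde{\mathbf v})=\sum_{t\in\mathcal T}\rho(\tilde v_t),\qquad\text{where }\rho(\tilde v)=\psi(\tilde v\mathbf e_1).\tag{3}
$$

Setting the other coordinates to zero shows that $\rho$ satisfies the axioms with $T=1$; in (P8), the extra terms $\rho(a)$ vanish by (P2). Conversely, if $\rho$ satisfies the axioms with $T=1$, then summing over $t$ shows that $\sum_t\rho(\tilde v_t)$ is a CSR criterion. The right side of (1) also splits into such a sum, since each constraint involves only one $\alpha_t$. We may therefore assume $T=1$.

Both directions now use a set $A\subseteq\mathcal V$ with the following property:

$$
A\text{ is convex and upward closed, and a constant }c\text{ lies in }A\text{ if and only if }c\ge0.\tag{4}
$$

*From $\mu$ to $\psi$.* The set $A=\{\mu\le0\}$ satisfies (4), and (1) reads

$$
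\psi(\tilde v)=\inf\{\alpha>0:\tilde v\in\alpha A\}.
$$

This formula gives (P7), and upward closedness gives (P1). By (4), $\psi(0)=0$ and $\psi(-c)=\infty$ for $c>0$, so (P1) gives (P2) and (P3). Convexity gives $\alpha A+\alpha'A\subseteq(\alpha+\alpha')A$. This proves (P6) and, since $0\in A$, shows that $\alpha A$ grows with $\alpha$.

By (P1), the limit in (P8) is $L=\sup_{a>0}\psi(\tilde v+a)\le\psi(\tilde v)$. If $\alpha>L$, then for every $a>0$ we have $\tilde v+a\in\alpha A$, that is,

$$
\mu(\tilde v/\alpha)\le a/\alpha .
$$

Letting $a\downarrow0$ gives $\psi(\tilde v)\le\alpha$. Hence $\psi(\tilde v)\le L$, which proves (P8).

*From $\psi$ to $\mu$.* The set $A=\{\psi\le1\}$ is convex by (P6) and (P7), and it satisfies the rest of (4) by (P1)–(P3). Define $\mu$ by (2). The set $\{a:\tilde v+a\in A\}$ is upward closed, and by (P8) it contains its infimum when that is finite. Hence

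$$
\mu(\tilde v)\le a\iff\tilde v+a\in A\qquad(a\in\mathbb R).\tag{5}
$$

So the epigraph of $\mu$ is the preimage of $A$ under the linear map $(\tilde v,a)\mapsto\tilde v+a$, and is convex. By (4) and (5), $\mu$ is also nonincreasing, with $\mu(0)=0$ and $\mu(\tilde v+a)=\mu(\tilde v)-a$. Finally, (5) with $a=0$ and (P7) show that $\mu(\tilde v/\alpha)\le0$ if and only if $\psi(\tilde v)\le\alpha$. This gives (1).

*Uniqueness.* Let $\mu$ be any real-valued convex risk measure satisfying (1). Then $\mu(\tilde v)\le0$ implies $\psi(\tilde v)\le1$. If $\psi(\tilde v)\le1$, then $\mu(\lambda\tilde v)\le0$ for $0<\lambda<1$, because the sets $\alpha\{\mu\le0\}$ grow with $\alpha$. The finite convex function $\lambda\mapsto\mu(\lambda\tilde v)$ is continuous on $\mathbb R$, so $\mu(\tilde v)\le0$. Thus $\{\mu\le0\}=\{\psi\le1\}$, and the identity $\mu(\tilde v)=\inf\{a:\mu(\tilde v+a)\le0\}$ becomes (2). ■

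# 3 Optimal policies under the CSR criterion

The firm commits at the outset to a policy in $\mathcal P_H$ and seeks to minimize $\psi(\tilde{\mathbf v}(\boldsymbol\Psi))$. Let $\psi^*$ denote the infimum.

## Unrestricted financing at a common interest rate

Suppose that the amounts $\tilde b_t$ are unrestricted and that $m_t(w)=(1+\beta)w$ for all $t$. The *financing-at-target* (FAT) policy takes $\tilde b_t=\tilde\tau_t-\tilde r_t$ for $t<T$. It is admissible because it uses only quantities already observed. The next result is Theorem 2 of CLS. The argument is essentially theirs, and we include it for completeness.

**Theorem 2** *Under unrestricted financing at a common interest rate, replacing the financing policy by the FAT policy never increases a CSR criterion. In particular, if an optimal policy exists, then so does an optimal FAT policy.*

**Proof :** Fix $\boldsymbol\Pi$. The discounted wealth equations telescope, so every financing policy yields the same total

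$$
\sum_{t\in\mathcal T}\tilde v_t=w_1+\sum_{t\in\mathcal T}\frac{\tilde r_t-\tilde\tau_t}{(1+\beta)^t}=:\tilde s .
$$

The FAT policy has $\tilde v_t=0$ for $t<T$, so its profile is $\tilde s\,\mathbf e_T$. For any other financing policy, (3) and (P6) give $\psi(\tilde{\mathbf v})=\sum_t\rho(\tilde v_t)\ge\rho(\tilde s)=\psi(\tilde s\,\mathbf e_T)$. ■

## Convex dynamic problems

For general financing, CLS use the *utility based* criterion. It is given by (1) with the constraints $\mathbb E[u(\tilde v_t/\alpha_t)]\ge0$, where $u:\mathbb R\to\mathbb R$ is increasing and concave with $u(0)=0$. They fix $\epsilon>0$ and call a policy optimal if it solves the $\epsilon$-closed model

$$
\min_{\boldsymbol\Psi\in\mathcal P_H,\ \boldsymbol\alpha\ge\epsilon\mathbf 1}\Big\{\sum_{t\in\mathcal T}\alpha_t:\ \mathbb E\big[u(\tilde v_t(\boldsymbol\Psi)/\alpha_t)\big]\ge0\ \text{ for all }t\in\mathcal T\Big\}.\tag{6}
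$$

We follow this convention.

**Assumption 1** *The set $\mathcal P_H$ is convex. Each $\tilde v_t(\boldsymbol\Psi)$ is a bounded random variable and is concave in $\boldsymbol\Psi$.*

This is weaker than the hypotheses of CLS. They take the sample space to be finite, and also require $\mathcal P_H$ to be closed, bounded and strictly feasible. The next result therefore contains their Theorem 4.

**Theorem 3** *Under Assumption 1, let $(\boldsymbol\Psi^*,\boldsymbol\alpha^*)$ solve (6). Then, for some $\boldsymbol\delta\ge\mathbf 0$, the policy $\boldsymbol\Psi^*$ solves*

$$
\max_{\boldsymbol\Psi\in\mathcal P_H}\ \mathbb E\Big[\sum_{t\in\mathcal T}\delta_t\,u\big(\tilde v_t(\boldsymbol\Psi)/\alpha_t^*\big)\Big].
$$

*One can take $\boldsymbol\delta\ne\mathbf 0$ whenever $\boldsymbol\alpha^*\ne\epsilon\mathbf 1$, and in particular whenever $T\epsilon<\psi^*$.*

We use the separation theorem in the following form (Boyd and Vandenberghe, 2004, Section 2.5.1). If $D,C\subseteq\mathbb R^T$ are nonempty, convex and disjoint, then some $\boldsymbol\delta\ne\mathbf 0$ satisfies $\boldsymbol\delta'\mathbf y\le\boldsymbol\delta'\mathbf p$ for all $\mathbf y\in D$ and $\mathbf p\in C$.

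**Proof :** If $\boldsymbol\alpha^*=\epsilon\mathbf 1$, take $\boldsymbol\delta=\mathbf 0$. This case cannot occur when $T\epsilon<\psi^*$, since $\sum_t\alpha_t^*\ge\psi^*$.

Otherwise some $\alpha_s^*>\epsilon$. Put $G_t(\boldsymbol\Psi)=\mathbb E[u(\tilde v_t(\boldsymbol\Psi)/\alpha_t^*)]$, which is concave in $\boldsymbol\Psi$. No policy makes every $G_t$ positive. If one did, then by continuity of $u$ and bounded convergence it would remain feasible after a small decrease in $\alpha_s^*$, contradicting optimality. Hence the convex set

$$
D=\{\mathbf y\in\mathbb R^T:\ \mathbf y\le\mathbf G(\boldsymbol\Psi)\text{ for some }\boldsymbol\Psi\in\mathcal P_H\}
$$

is disjoint from $C=(0,\infty)^T$. Separating the two sets and letting $\mathbf p\to\mathbf 0$ gives $\boldsymbol\delta\neq\mathbf 0$ with $\boldsymbol\delta'\mathbf y\le0$ on $D$. Since $\mathbf G(\boldsymbol\Psi^*)\ge\mathbf 0$, each $-\mathbf e_t$ lies in $D$, and so $\boldsymbol\delta\ge\mathbf 0$. Therefore

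$$
\boldsymbol\delta'\mathbf G(\boldsymbol\Psi)\le0\le\boldsymbol\delta'\mathbf G(\boldsymbol\Psi^*)\qquad\text{for all }\boldsymbol\Psi\in\mathcal P_H.\qquad■
$$

# 4 Scope and discussion

## Comparison with the original proofs

Formula (2) and the convexity argument for subadditivity are those of CLS. The steps that change are listed below.

| Step | CLS | This paper |
|---|---|---|
| Several periods | Carried through the verification of the axioms | Removed at the start |
| Right continuity, finite risk | A tolerance is divided among the periods of positive risk, and a threshold is constructed | Let $a\downarrow0$ in $\mu(\tilde v/\alpha)\le a/\alpha$ |
| Right continuity, infinite risk | A second argument, by contradiction | No separate case |
| Monotonicity in the scale $\alpha$ | Their Lemma 6 | Contained in the inclusion that proves (P6) |
| Converse | Separate computations for convexity and for (1) | Both read from (5) |
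| Additive utility | Perspective functions, strict feasibility, strong duality, complementary slackness | One separation in $\mathbb R^T$ |

## Unbounded positions

CLS state their theorem with a real-valued $\mu$. By Theorem 1, a real-valued representation exists exactly when (2) is finite on all of $\mathcal V$. This always holds when the positions are bounded, and hence on a finite sample space.

Some such restriction is necessary. Let $T=1$, and set $\psi(\tilde v)=0$ if $\tilde v\ge0$ and $\psi(\tilde v)=\infty$ otherwise. This is a CSR criterion, and (2) gives $\mu(\tilde v)=-\operatorname{ess\,inf}\tilde v$. If $\mathcal V$ contains a position unbounded below, no real-valued convex risk measure represents $\psi$. Theorem 1 thus contains the real-valued statement in every case in which it is true.

## Zero weights

Theorem 4 of CLS permits $\boldsymbol\delta=\mathbf 0$, for which every policy is a maximizer. Theorem 3 gives nonzero weights for all sufficiently small $\epsilon$ under their standing assumption $\psi^*>0$.

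The exception at $\boldsymbol\alpha^*=\epsilon\mathbf 1$ cannot be dropped. Take $T=1$, $\mathcal P_H=[0,1]$, $\tilde v_1(\Psi)=\Psi$ and $u(x)=x$. Every policy solves (6), but only $\Psi=1$ maximizes a positive multiple of the utility.

## Computation

Like CLS, we take the existence of an optimal policy as given. We do not reprove their dynamic programming recursions or the convergence of their algorithm (their Theorems 3 and 5 and Proposition 3). Our separation argument shows that the utility weights exist but does not compute them.

# 5 Conclusions

The CSR criterion is a sum over periods of the gauge of one convex set, and its risk measure records the cash needed to reach that same set. Once this is made explicit, both directions of the representation theorem take a few lines. For convex problems, the additive utility associated with an optimal policy of the $\epsilon$-closed model comes from a single separating hyperplane.
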